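\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Stability Versus Saturation Throughput in Multi-Relay Random Access with FIFO Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider slotted ALOHA on a collision channel with erasures. Bernoulli sources send packets along prescribed routes through pure relays. Every node keeps one FIFO queue and transmits with a fixed probability in $(0,1)$. The load is the fraction of slots that an ideal scheduler would need. For every $\varepsilon>0$ we construct a two-source network that is unstable at every load of at least $\varepsilon$, for every choice of the transmission probabilities. Its routes visit a relay up to four times. In the other direction, a loop-free line of relays with a reliable backbone and sufficiently lossy last hops can be stabilized at a load arbitrarily close to one. Over this class of networks, the ratio of the maximum stable throughput to the maximum saturation throughput therefore has infimum $0$ and supremum exactly $e$.
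\end{abstract}

\section{Introduction}\label{sec:intro}

A relay in a random access network repairs weak links, but it also competes for the channel. Pappas, Kountouris, Ephremides and Traganitis~\cite{pappas} examined this tradeoff for two sources and one relay. They gave bounds on the stability region, found that the relay is beneficial in their examples, and proposed the study of larger networks.

The usual guide to larger networks is the \emph{saturation region}, the set of rates that can be supported when every node always contends. Without relays it is also the capacity region of the collision channel without feedback~\cite{massey}. It coincides with the stability region, optimized over the transmission probabilities, for two users~\cite{tsybakov,rao}, for any number of users under a particular arrival law~\cite{anantharam}, and asymptotically for many users~\cite{bordenave}. It is also the benchmark for multi-hop random access with per-flow queues~\cite{liu}. The stochastic dominance technique~\cite{rao} suggests that it should at least be an inner bound, since a node that falls silent only removes interference.

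We ask how far the stability region can be from the saturation region when there are several relays, each with a single first-in first-out (FIFO) queue, and packets follow prescribed routes. We determine both extremes. The stable throughput can be an arbitrarily small fraction of the saturation throughput, however the transmission probabilities are tuned. It can also exceed the saturation throughput by any factor below $e$, and this constant is best possible.

The closest earlier results concern wired networks. Instability below nominal capacity was found for priority disciplines by Lu and Kumar~\cite{lu} and by Rybko and Stolyar~\cite{rybko}, and for FIFO by Bramson~\cite{bramson1} and Seidman~\cite{seidman}. FIFO can be unstable at arbitrarily small load, in stochastic~\cite{bramson2} as well as adversarial~\cite{bgl} models. Adversarial examples were carried over to radio networks with a transmission oracle in~\cite{chlebus}. We borrow from Bramson the idea of holding packets behind slow ones by means of repeated quick visits.

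In those examples the service rates are part of the construction. In ALOHA they are chosen by the designer, who has already seen the network. The designer may make a relay so aggressive that it hardly ever queues, or so passive that it smooths every burst. We therefore need a single network that defeats all choices at once. The proof has two parts. First, head-of-line blocking at a source creates bursts that make many relays contend together, and this forces the total aggressiveness of the relays to be logarithmic in the size of the network. Second, we give a FIFO loop that is unstable for all the speeds that this constraint leaves available, and for all the input fluctuations that collisions can cause.

Section~\ref{sec:model} presents the model and Section~\ref{sec:main} the results. Section~\ref{sec:time} introduces a change of time scale, on which the proofs in Sections~\ref{sec:loss} and~\ref{sec:gain} rest. Section~\ref{sec:num} evaluates the gain, and Section~\ref{sec:concl} concludes.

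\section{System Model}\label{sec:model}

Time is slotted. The finite set $V$ of transmitting nodes consists of sources and relays, and destinations only receive. Packets arrive at the sources according to independent Bernoulli processes with rates below one, and join at the end of the slot. Relays have no traffic of their own.

Each packet independently draws a \emph{route} from a finite list, with probabilities that depend on its source. A route starts at the source, passes through zero or more relays, and ends at a destination. Consecutive nodes on a route are distinct, but a relay may appear more than once.

Each node $v$ has one infinite FIFO queue. If the queue is nonempty, $v$ transmits its head-of-line packet with probability $q_v\in(0,1)$, independently of everything else. We exclude $q_v=1$, since two nonempty nodes with that value would collide forever. A transmission is \emph{clean} if no other node transmits in the same slot. A clean transmission from $v$ to the next node $w$ of the route succeeds with probability $p_{vw}>0$, which depends only on the link. All other transmissions fail. Acknowledgments are instantaneous and error-free, and a packet that fails stays at the head of its queue.

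This is the channel model of~\cite{pappas}. The forwarding rule differs, because the next hop is given by the route and not by who overhears the packet.

The ordered contents of the queues form a Markov chain. It is irreducible and aperiodic on the states reachable from the empty state.

\begin{definition}
The network is \emph{stable} if this chain is positive recurrent, and \emph{unstable} otherwise.
\end{definition}

In an unstable network the total backlog tends to infinity in probability, so some queue is unstable in the sense of~\cite{pappas}.

Let $\lambda_f$ be the arrival rate of packets with route $f$. The \emph{load} of node $v$ and the load of the network are
\begin{equation}
\Lambda_v=\sum_f\lambda_f\sum_{\text{hops }(v,w)\text{ of }f}\frac{1}{p_{vw}},
\qquad \Lambda=\sum_{v\in V}\Lambda_v ,
\end{equation}
where hops are counted with multiplicity. Thus $\Lambda$ is the fraction of slots that a collision-free scheduler would use. The traffic lies in the \emph{saturation region} if, for some transmission probabilities,
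\begin{equation}\label{eq:sat}
\Lambda_v<q_v\prod_{w\ne v}(1-q_w)\qquad\text{for all }v\in V.
\end{equation}

Fix the links, the route probabilities and the ratios of the source rates, and scale the traffic. Let $\Lambda_{\rm sat}$ be the supremum of the loads in the saturation region. Let $\Lambda_{\rm stab}$ be the supremum of the loads at which some choice of transmission probabilities is stable.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:loss}
For every $\varepsilon\in(0,1)$ there is a network with two sources of equal rate and one destination, whose routes visit each relay at most four times, with the following property. If $\Lambda\ge\varepsilon$, then the network is unstable for every $(q_v)\in(0,1)^V$.
\end{theorem}
\begin{proof}See Section~\ref{sec:loss}.\end{proof}

The second result concerns the \emph{line network}. It has one source $S$, relays $R_1,\dots,R_M$ and destinations $D_1,\dots,D_M$. With probability $\pi_j$ a packet takes the route
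\[
S\to R_1\to\cdots\to R_j\to D_j .
\]
The links $R_j\to D_j$ have success probability $p$, and the other links have success probability one.

\begin{theorem}\label{thm:gain}
For every $M$ and $\delta\in(0,1)$ there is $p_0>0$ with the following property. For every $p\le p_0$ and all route probabilities $(\pi_j)$, there are transmission probabilities in $(0,1)$ under which the line network is stable whenever $\Lambda\le1-\delta$.
\end{theorem}
\begin{proof}See Section~\ref{sec:gain}.\end{proof}

\begin{corollary}\label{cor}
Over all networks of Section~\ref{sec:model},
\[
\inf\frac{\Lambda_{\rm stab}}{\Lambda_{\rm sat}}=0,
\qquad
\sup\frac{\Lambda_{\rm stab}}{\Lambda_{\rm sat}}=e .
\]
\end{corollary}
\begin{proof}
Discard nodes without load. If $\Lambda<1/e$, choose $q_v/(1-q_v)=e\Lambda_v$. The right side of (\ref{eq:sat}) is then $e\Lambda_v/\prod_w(1+e\Lambda_w)>\Lambda_v$, so $\Lambda_{\rm sat}\ge1/e$. Also $\Lambda_{\rm stab}\le1$ by Lemma~\ref{lem:nec} below. Hence the ratio is at most $e$, and in Theorem~\ref{thm:loss} it is at most $e\varepsilon$.

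In the line network with $\pi_j=1/M$, each relay has load at least $\Lambda/(M(1+Mp))$. Multiply (\ref{eq:sat}) over the relays and use $q(1-q)^{M-1}\le M^{-1}(1-1/M)^{M-1}$. This gives
\begin{equation}\label{eq:linesat}
\Lambda_{\rm sat}\le(1+Mp)(1-1/M)^{M-1}.
\end{equation}
Now apply Theorem~\ref{thm:gain}, letting $p\to0$ and then $M\to\infty$.
\end{proof}

\section{A Change of Time Scale}\label{sec:time}

We embed the slots in continuous time, a device also used for ALOHA in~\cite{anantharam}. Put
\[
r_v=\frac{q_v}{1-q_v},\qquad r^U=\prod_{v\in U}r_v .
\]
Attach to each set $U\subseteq V$, including the empty set, an independent Poisson clock of rate $r^U$. When this clock rings and all nodes of $U$ are nonempty, a slot takes place in which exactly the nodes of $U$ transmit. Otherwise the ring is ignored.

If $V'$ is the set of nonempty nodes, the next slot has transmitter set $U\subseteq V'$ with probability
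\[
\frac{r^U}{\prod_{v\in V'}(1+r_v)}=\prod_{v\in U}q_v\prod_{v\in V'\setminus U}(1-q_v).
\]
The sequence of slots is therefore the original chain. From now on \emph{time} means continuous time. The construction has two useful properties.
\begin{itemize}
\item[(P1)] A nonempty node $v$ makes clean transmissions at rate $r_v$, whatever the other queues contain. It is thus a FIFO server. Given the routes, the service times are independent, and that of a hop $(v,w)$ is exponential with rate $r_vp_{vw}$.
\item[(P2)] Slots occur at rate $\prod_{v\in V'}(1+r_v)$. The idle slots form a Poisson process of rate one.
\end{itemize}
Collisions now act only by speeding up the external arrivals.

\begin{lemma}\label{lem:nec}
In a stable network, $\Lambda\le1$ and $r_v>\Lambda_v$ for every $v$.
\end{lemma}
\begin{proof}
The network empties infinitely often. At those moments $v$ has made all the clean transmissions that the packets so far require of it. By the strong law these number $\Lambda_v$ per slot in the limit. Hence $\Lambda_v\le q_v<r_v$. A slot contains at most one clean transmission, so $\Lambda\le 1$.
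\end{proof}

\section{Instability for All Transmission Probabilities}\label{sec:loss}

\subsection{The network}

Let $B$ be a large integer, depending only on $\varepsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in this section also depend only on $\varepsilon$. Put
\[
n=B^6,\quad M=2nB,\quad \zeta=B^{-40},\quad \ell=B^{50},\quad L=\ell^3,\quad \gamma=1-\zeta-\ell/L .
\]
Each of the two sources has rate $\lambda$ and its own $M$ relays. These are divided into $B$ \emph{groups}, and each group consists of $n$ \emph{blocks} $\{a_k,b_k\}$, $1\le k\le n$. A link from a relay to the destination $D$ has success probability $1/\ell$. A link from a source to $D$ has success probability $1/L$. All other links have success probability one.

To \emph{traverse} block $k$ is to visit $a_k,b_k,a_k$ in this order. A packet of source $S$ has one of three types.
\begin{itemize}
\item With probability $\ell/L$ it is \emph{direct}, with route $S\to D$.
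\item With probability $\zeta$ it is \emph{short}, with route $S\to v\to D$, where $v$ is uniform among the $M$ relays of $S$.
\item With probability $\gamma$ it is \emph{long}. It has an \emph{exit} $v$, uniform among the same relays. Suppose $v$ lies in block $k$ of its group. In \emph{lap 1} the packet traverses blocks $1,\dots,n$ of that group. In \emph{lap 2} it traverses blocks $1,\dots,k-1$, moves to $v$, and is sent from there to $D$.
\end{itemize}
No relay is visited more than four times.

Let $\sigma=\lambda\ell$. Each source has load at least $\sigma$, each relay has load at least $\sigma\gamma/M$, and $\Lambda=(4+o(1))\sigma$ as $B\to\infty$.

Suppose, for a contradiction, that $\Lambda\ge\varepsilon$ and that the network is stable for some $(q_v)$. Lemma~\ref{lem:nec} gives $\varepsilon/5\le\sigma\le1/3$.

\subsection{Stability forces a group of slow relays}

\begin{lemma}\label{lem:source}
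One of the sources, denoted by $S$ from now on, has $\sigma\le\Lambda_S<r_S\le1/\sigma$.
\end{lemma}
\begin{proof}
Only the last inequality is new. If it fails for both sources, each has $1-q_v<\sigma$. While both are nonempty, a source can make a clean transmission only when the other chooses to be silent. This happens independently in each slot, with probability less than $\sigma$. Its arrivals require at least $\sigma$ clean transmissions per slot on average. By the strong law, from large enough backlogs both sources stay nonempty forever with positive probability. This contradicts stability.
\end{proof}

\begin{lemma}\label{lem:slow}
Some group $\mathcal G$ of relays of $S$ satisfies $\sum_{v\in\mathcal G}r_v<1$.
\end{lemma}
\begin{proof}
Products and sums over $v$ in this proof range over the $M$ relays of $S$. Let
\[
\Pi=\prod_v\Big(1+\tfrac13\min(r_v,1)\Big),\qquad Z=\big\lceil2\big(M+r_S(\ell+1)\big)\big\rceil=O(\ell).
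\]
We charge to each direct packet of $S$ at least $\Pi/8$ slots in expectation, with no slot charged twice. Reveal the route of a packet only when it reaches the head of the queue of $S$.

Consider a direct packet that has just reached the head. Count only the arrivals at $S$ in slots with a clean transmission by $S$. Collecting $Z$ of them takes $Z/\lambda$ clean transmissions on average, and each of these delivers the packet with probability $1/L$. So with probability at least $1-Z/(\lambda L)\ge1/2$, at least $Z$ packets are waiting when it is delivered. Condition on this event, and call the delivery time $0$.

Mark the $j$th subsequent ring of the clock $\{S\}$ with the route of the $j$th subsequent packet of $S$. If that packet is short, include its service time at its relay. This is an independently marked Poisson process of rate $r_S$. Let $G_t$ be the event that $(0,t)$ contains fewer than $Z$ of these rings and none is marked direct. On $G_t$ the source is still nonempty, and every ring so far has moved its packet to a relay. We charge a slot at time $t$ if $\ell<t\le\ell+1$ and $G_t$ holds. Distinct direct packets are charged distinct slots.

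Fix such a $t$. Let $K_v$ count the rings at times $u<t$ that are marked short via $v$ and whose service time exceeds $t-u$. On $G_t\cap\{K_v\ge1\}$ relay $v$ is nonempty, whatever other traffic it carries. The $K_v$ are independent Poisson variables. Since $r_S\zeta\ell/M\ge1$ and $1-e^{-x}\ge x/(1+x)$,
\[
\mathbb E K_v\ge\frac{r_S\zeta}{M}\int_0^\ell e^{-r_vu/\ell}\,du\ge\frac1{1+r_v},
\qquad \Pr[K_v\ge1]\ge\frac1{2+r_v}.
\]

Condition on $K_v\ge1$ for all $v$ in a set $U$. The direct marks are independent of this event, and are absent with probability at least $\exp(-r_S(\ell+1)\ell/L)\ge1/2$. Given that too, the mean number of rings is at most $M+r_S(\ell+1)\le Z/2$, because $\mathbb E[K_v\mid K_v\ge1]\le1+\mathbb EK_v$. By Markov's inequality, $G_t$ has conditional probability at least $1/4$. By (P2), the expected rate of charged slots at time $t$ is at least
\[
\sum_U r^U\Pr[G_t,\ K_v\ge1\text{ for all }v\in U]\ge\frac14\prod_v\Big(1+\frac{r_v}{2+r_v}\Big)\ge\frac\Pi4 .
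\]
Integrating over $t$ and removing the first conditioning gives the charge $\Pi/8$.

Let $C<\infty$ be the mean number of slots between visits to the empty state. By Wald's identity, such a cycle contains $C\sigma/L$ direct packets of $S$ on average. Their charged slots lie in the same cycle. Hence $C\ge(C\sigma/L)\Pi/8$. Since $\log(1+x/3)\ge x/4$ on $[0,1]$,
\[
\sum_v\min(r_v,1)\le4\log\frac{8L}{\sigma}=O(\log B)<B .
\]
One of the $B$ groups therefore has $\sum\min(r_v,1)<1$, which is the claim.
\end{proof}

\subsection{Typical sample paths}

From now on we look only at $\mathcal G$. Multiply time by $\lambda\gamma/B$, the arrival rate per slot of the long packets of this group. Call the service of a long packet at its exit \emph{final work}. Call all other service in $\mathcal G$ \emph{background work}.

Number the long packets in the order in which they enter $\mathcal G$. Let $w_v(i)$ be the final work of packet $i$ at $v$, which is zero unless $v$ is its exit. These variables are i.i.d.\ in $i$, with mean
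\[
\rho_v=\frac{\sigma\gamma}{Mr_v}.
\]
Put $\bar\rho_k=\max(\rho_{a_k},\rho_{b_k})$, $\rho_{\min}=\min_{v\in\mathcal G}\rho_v$ and $g=\sum_k\bar\rho_k$. Lemma~\ref{lem:slow} implies $\sum_k1/r_{a_k}\ge n^2$, and $r_{a_{k^*}}<1/(n-1)$ for some $k^*<n$. Together with Lemma~\ref{lem:nec}, this gives
\begin{equation}\label{eq:rho}
\rho_v\le1,\qquad \rho_{\min}=\Omega(B^{-7}),\qquad \Omega(B^5)\le g\le B^6,\qquad \rho_{a_{k^*}}=\Omega(B^{-1}).
\end{equation}

Start the network with $W_0$ long packets waiting at $a_n$ for their last service of lap~1, with independent uniform exits, and with no other packets. All such states are reachable from the empty state, by moving the packets as a batch, one hop at a time. Let $A(t)$ be the number of long packets that have entered $\mathcal G$ by time $t$, so that $A(0)=W_0$. Put
\[
\Theta=\sigma^{-2}=O(1),\qquad \Delta(t)=B^{-33}(W_0+t).
\]

\begin{lemma}\label{lem:lln}
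If $W_0$ is large enough, then with positive probability the following hold for all $0\le s\le t$.
\begin{itemize}
\item[(E1)] $t-s-\Delta(t)\le A(t)-A(s)\le\Theta(t-s)+\Delta(t)$.
\item[(E2)] $\big|\sum_{i\in I}w_v(i)-\rho_v|I|\big|\le\Delta(t)$ for every $v\in\mathcal G$ and every interval $I\subseteq\{1,\dots,A(t)\}$.
\item[(E3)] The total background work, past and future, of all packets that have entered $\mathcal G$ by time $t$ is at most $\Delta(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the strong law in the following form. For each $\eta>0$, the $j$th partial sum of an integrable i.i.d.\ sequence differs from its mean by at most $C+\eta j$ for all $j$, where $C$ is a finite random variable. Call an error \emph{negligible} if, for each $\eta>0$, it is at most $C+\eta(W_0+t)$ with $C$ bounded in probability uniformly in $W_0$.

In the time units of Section~\ref{sec:time}, the service times at $S$ are i.i.d.\ with mean $1/\mu$, where $\mu=\lambda r_S/\Lambda_S$. Lemma~\ref{lem:source} gives $\lambda\le\mu\le\Theta\lambda$. Let $N(t)$ count the packets that have left $S$ by time $t$. The services of packets $N(s)+2,\dots,N(t)$ fit into $[s,t]$. Hence $N(t)-N(s)\le\Theta\lambda(t-s)$ up to a negligible error.

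For a lower bound, let $u$ be the supremum of the times in $[s,t]$ at which $S$ is empty, with $u=s$ if there are none. Every packet that arrives in $(s,u)$ leaves in that interval. By (P2), the arrivals in idle slots alone form a Poisson process of rate $\lambda$. On $(u,t)$ the source is busy, and $\mu\ge\lambda$. Hence $N(t)-N(s)\ge\lambda(t-s)$ up to a negligible error.

Apply the strong law to the packet types and to the $w_v(i)$, and rescale time. This gives (E1) and (E2) with negligible errors in place of $\Delta(t)$.

A long packet makes at most $6n$ background visits, each of mean duration $2n\rho_v/\ell\le2n/\ell$. Short packets enter $\mathcal G$ at rate $O(\zeta)$, and each has mean service time at most $2n$. The work in (E3) is thus $O(n^2/\ell+n\zeta)(W_0+t)=O(B^{-34})(W_0+t)$, up to a negligible error. Finally take $\eta$ small and then $W_0$ large.
\end{proof}

\subsection{Growth of the backlog}

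The rest of the argument is deterministic. A batch of $W$ packets in lap~2 will occupy the blocks one after another, for a total time of order $gW$. New packets cannot pass the batch, so they add no final work. They collect behind it and form the next, larger batch.

Traversing all blocks means passing $3n$ positions in a fixed order. Since the queues are FIFO, no packet overtakes another along these positions, whichever laps the two are in. In particular, packets begin lap~2 in numerical order.

When packet $i$ begins lap~2, we insert an imaginary \emph{marker} $i$ at the tail of the queue of $a_1$. It obeys FIFO, needs no service, and traverses blocks $1,\dots,n$. Let $T_k(i)$ be the time at which it enters block $k$, and $T_{n+1}(i)$ the time at which it leaves block $n$. The absence of overtaking gives three facts.
\begin{itemize}
\item[(F1)] A packet $j$ with exit in block $k$ joins its exit queue by time $T_k(i)$ if $j\le i$, and not before that time if $j>i$.
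\item[(F2)] When marker $i$ leaves block $k$, all packets $j\le i$ with exit in that block have been delivered.
\item[(F3)] A packet that enters $\mathcal G$ after $T_1(i)$ is still in lap~1 at time $T_{n+1}(i)$.
\end{itemize}
Moreover, a relay that holds a packet or a marker is busy. The time that either spends in a set of blocks is therefore at most the work done in those blocks meanwhile.

Put $\alpha=B^{-26}$ and $\beta=B^4\alpha$, and take $W_0\ge1/\alpha$.

\begin{definition}
Let $W\ge W_0$ be an integer. A time $s\le2W$ is \emph{$W$-critical} if the following hold at time $s$, where $x$ is the number of packets that have begun lap~2.
\begin{itemize}
\item[(C1)] Exactly $W$ packets of lap~1 are in block $n$.
\item[(C2)] All packets numbered at most $x-\alpha W$ have been delivered.
\item[(C3)] At most $\alpha W$ packets of lap~1 are in block $1$, and at most $\beta W$ are in blocks $1,\dots,n-1$.
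\end{itemize}
\end{definition}

\begin{lemma}\label{lem:growth}
Assume (E1)--(E3). If $s$ is $W$-critical, then some time $s'\ge s+W$ is $W'$-critical with $W'\ge2W$, and $\mathcal G$ is nonempty throughout $[s,s']$.
\end{lemma}
\begin{proof}
Let $H=10nW$, so that $\Delta(H)\le\alpha W$. We apply (E1)--(E3) up to time $H$, with error $\alpha W$. Step~1 shows that all times considered precede $H$. The packets in (C1) are $x+1,\dots,y$, where $y=x+W$. Set
\[
t_0=T_1(y),\qquad s'=T_{n+1}(y).
\]

\emph{Step 1: the batch begins lap 2 quickly.} Suppose that packet $i>x$ has reached block $n$ in lap~2 by time $s+t\le H$. Then all packets numbered in $(x,i)$ with exit $a_{k^*}$ were served during $[s,s+t]$. By (E2) and (\ref{eq:rho}), $i-x=O(B(t+\alpha W))$. With (C2), (E2) and (E3), it follows that the work queued at either relay of block $n$ at time $s+t$ is $O(B(t+\alpha W))$. Packet $y$ has at most three visits left in lap~1. Applying this bound to each visit in turn gives
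\begin{equation}\label{eq:release}
t_0-s=O(B^3\alpha W).
\end{equation}

Call the packets numbered in $(y,A(t_0)]$ \emph{late}. By (C3), (E1) and (\ref{eq:release}), there are at most $2\beta W$ of them. By (F3), no packet beyond $A(t_0)$ is in lap~2 up to time $s'$. So each of the $2n$ relays does at most $2W$ of final work during $[s,s']$. At most $\alpha W$ of background work is done before $H$. Therefore $s'\le t_0+4nW+\alpha W<H$.

\emph{Step 2: the blocks serve the batch one at a time.} Let
\[
d=7\beta W,\qquad h=\lceil2d/\rho_{\min}\rceil=O(B^{-15}W),\qquad x_k=x+1+(k-1)h .
\]
Since $nh=O(B^{-9}W)$, we have $y-x_k\ge3W/4$ for all $k\le n+1$. We prove by induction that
\begin{equation}\label{eq:window}
T_k(y)-T_k(x_k)\le d\qquad(1\le k\le n+1).
\end{equation}
For $k=1$ this follows from (\ref{eq:release}). Assume it for some $k\le n$.

The packets in $(x_k,x_{k+1}]$ with exit $a_k$ join that relay no earlier than $T_k(x_k)$, and ahead of marker $x_{k+1}$. Their final work is at least $\rho_{\min}h-\alpha W>d$. Marker $x_{k+1}$ thus ends its first visit to $a_k$ after time $T_k(y)$. By (F1), every packet $j\le y$ with exit in block $k$ has joined its exit queue by then. The marker must still pass through $b_k$ and again through $a_k$. Hence \emph{all these packets are delivered by time $T_{k+1}(x_{k+1})$}.

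This has two consequences. First, the packets in $(x_k,y]$ reach block $k$ no earlier than $T_k(x_k)$, so
\begin{equation}\label{eq:hold}
T_{k+1}(x_{k+1})-T_k(x_k)\ge\tfrac34\bar\rho_kW-\alpha W\ge\tfrac12\bar\rho_kW .
\end{equation}
Second, after time $T_{k+1}(x_{k+1})$, marker $y$ is delayed in block $k$ only by the final work of late packets and by background work. These total at most $2(2\beta W+\alpha W)+\alpha W\le d$. This proves (\ref{eq:window}) for $k+1$.

Summing (\ref{eq:hold}), and also using it for $k=n$ together with (\ref{eq:window}), we obtain
\begin{equation}\label{eq:long}
s'\ge s+\tfrac12gW,\qquad s'-T_n(y)\ge\tfrac13\rho_{\min}W .
\end{equation}

\emph{Step 3: most late packets finish lap 1 early.} Let $z\ge y$ be the last packet of lap~1 that is in blocks $2,\dots,n$ at time $s$. Before $T_2(x_2)$, only packets numbered at most $x_2$ can be in those blocks in lap~2. By (C2), the work done there during $[s,T_2(x_2)]$ is $O(nh)=O(B^{-9}W)$. By (\ref{eq:hold}), that interval has length $\Omega(B^{-7}W)$. Packet $z$ therefore ends lap~1 within it, and
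\[
T_1(z)\le T_2(x_2)\le T_n(y).
\]
Call the packets in $(z,A(t_0)]$ \emph{stragglers}. Each was in block~$1$ at time $s$ or entered during $(s,t_0]$. By (C3), (E1) and (\ref{eq:release}), there are $O(B^3\alpha W)$ of them.

\emph{Step 4: the new packets collect in block $n$.} By (F2), the final work done in blocks $1,\dots,n-1$ during $[T_n(y),s']$ belongs to late packets. Including background work, it amounts to $O(n\beta W)=O(B^{-16}W)$. Marker $z$ has been inserted by time $T_n(y)$, so (\ref{eq:long}) gives
\[
T_n(z)\le s'-\tfrac14\rho_{\min}W .
\]
During $[T_n(z),s']$, the final work in these blocks belongs to stragglers, again by (F2). The total work done in them in this interval is thus at most
\[
2g\cdot O(B^3\alpha W)+(2n+1)\alpha W=O(gB^3\alpha W).
\]
In block $1$ alone it is $O(B^3\alpha W)$. Both bounds are $O(B^{-17}W)$, which is less than the length of the interval.

A packet of lap~1 that is still in blocks $1,\dots,n-1$ at time $s'$ must therefore have entered $\mathcal G$ within the last $O(gB^3\alpha W)$ time units. If it is still in block $1$, it entered within the last $O(B^3\alpha W)$. By (E1), the numbers of such packets are, respectively,
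\begin{equation}\label{eq:left}
O(gB^3\alpha W)\qquad\text{and}\qquad O(B^3\alpha W).
\end{equation}

\emph{Step 5: the time $s'$ is critical.} Let $W'$ be the number of packets of lap~1 in block $n$ at time $s'$. By (F3), (E1) and (\ref{eq:left}),
\[
W'\ge s'-t_0-O(gB^3\alpha W).
\]
Since $t_0\le3W$ and $s'\ge gW/2$, this gives
\[
W'\ge s'/2\ge gW/4=\Omega(B^5W).
\]
In particular $s'\le2W'$ and $W'\ge2W$. The first bound in (\ref{eq:left}) is $O(B^3\alpha W')\le\beta W'$, and the second is at most $\alpha W'$. Thus (C3) holds. At time $s'$ all packets up to $y$ have been delivered, and at most $y+2\beta W$ have begun lap~2. Since $2\beta W=2B^4\alpha W\le\alpha W'$, (C2) holds as well.

Finally, packet $y$ is in $\mathcal G$ during $[s,t_0]$, and marker $y$ waits behind a real packet during $[t_0,s')$. So $\mathcal G$ is nonempty throughout.
\end{proof}

Time $0$ is $W_0$-critical. By Lemmas~\ref{lem:lln} and~\ref{lem:growth}, with positive probability the network never empties. A recurrent chain reaches the empty state almost surely from every reachable state, so we have a contradiction. This proves Theorem~\ref{thm:loss}.

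\emph{Discussion:} If $\varepsilon\le\Lambda<1/e$, the transmission probabilities can be chosen to satisfy (\ref{eq:sat}). Each nonempty node is then served faster than its average load in every state, and the network is still unstable. The dominance argument bounds the interference seen by a relay, but it does not control when the relay receives its work.

\section{Stability Near Full Load}\label{sec:gain}

We now prove Theorem~\ref{thm:gain}, in the time units of Section~\ref{sec:time}. Write $r_j$ for $r_{R_j}$, and choose
\[
r_S=\sqrt p,\qquad r_j=Ks_j,\qquad s_j=p^{-j},
\]
where $K$ is taken large after $p$ has been fixed. We first suppose that the source is saturated. Packets then enter the line as a Poisson process of rate $r_S$.

\subsection{The relays rarely contend with each other}

The oldest packet in the line, which we call the \emph{leader}, is always in service. It is at the head of the last nonempty relay. Consequently the number of packets in the line is at most the number in a FIFO M/G/1 queue with the same arrivals, in which a packet's service time is the sum of its service times at the relays.

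For large $K$ this queue is stable, so the line has a stationary law $\nu$. The stationary population of an M/G/1 queue is distributed as the number of arrivals during a sojourn time $T$. Its $k$th factorial moment is therefore $r_S^k\,\mathbb ET^k$. Service times scale as $1/K$ and have all moments. Writing $|x|$ for the number of packets in state $x$, we obtain
\begin{equation}\label{eq:tail}
\nu(|x|\ge k)=O(K^{-k})\qquad(K\to\infty),
\end{equation}
with constants that may depend on $k$, $M$ and $p$.

Let $\chi(x)=1$ if the leader is on its last hop, and $\chi(x)=0$ otherwise or if $x$ is empty. Call $x$ \emph{free} if $\chi(x)=0$ or the leader is alone at its relay. If the packets of $x$ have destinations $D_{c_i}$ and are at relays $R_{j_i}$, put
\[
d(x)=\sum_ij_i,\qquad \omega(x)=\prod_i\frac{r_S\pi_{c_i}}{s_{j_i}},\qquad m(x)=\limsup_{K\to\infty}K^{|x|}\nu(x).
\]

\begin{lemma}\label{lem:free}
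Every free state satisfies $m(x)\le M^{d(x)}p^{-\chi(x)}\omega(x)$.
\end{lemma}
\begin{proof}
We use induction on $d(x)$. The claim holds for the empty state. Otherwise let the leader be at $R_j$. The rate of leaving $x$ is at least $Ks_jp^{\chi(x)}$.

For each nonempty relay $R_v$, let $x^v$ be obtained by moving its last packet back to the head of $R_{v-1}$, or by deleting that packet if $v=1$. The state $x$ is entered either from some $x^v$ or by a delivery from a state with $|x|+1$ packets. By (\ref{eq:tail}), deliveries contribute a probability flow of $O(K^{-|x|})$. Multiply the balance equation of $x$ by $K^{|x|-1}$ and let $K\to\infty$. This gives
\begin{equation}\label{eq:bal}
s_jp^{\chi(x)}m(x)\le\sum_v\kappa_v\,m(x^v).
\end{equation}
Here $\kappa_v=s_{v-1}$ for $v\ge2$, and $\kappa_1=r_S\pi_c$ when the deleted packet has destination $D_c$. In both cases $\kappa_v\omega(x^v)=s_v\omega(x)$ and $d(x^v)=d(x)-1$.

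If $v<j$, then $R_j$ is unchanged, so $x^v$ is free, and $s_v\le ps_j$. If $v=j$, we claim that $\chi(x^v)=0$. Indeed, if the leader was moved back or deleted, this is clear. Otherwise the leader is not alone in the free state $x$, and so it is not on its last hop.

In all cases, then, $x^v$ is free and $s_vp^{-\chi(x^v)}\le s_j$. By induction, each of the at most $M$ terms on the right of (\ref{eq:bal}) is at most $M^{d(x)-1}s_j\omega(x)$.
\end{proof}

Let $\nu_U$ be the stationary probability that all relays in a set $U$ are nonempty. By (\ref{eq:tail}), states with more than $|U|$ packets contribute $O(1/K)$ to $r^U\nu_U$. The remaining states have one packet at each relay of $U$ and no others. They are free and have $d(x)\le M^2$. Summing Lemma~\ref{lem:free} over the destinations gives
\begin{equation}\label{eq:overlap}
\limsup_{K\to\infty}r^U\nu_U\le M^{M^2}\frac{r_S^{|U|}}{p}.
\end{equation}
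The point is that $1/p$ appears only once. Independent relays would give a factor $1/p$ for each member of $U$.

\subsection{The source queue is stable}

By (P2), the long-run number of slots per packet with a saturated source is
\[
\tau=\frac{1+r_S}{r_S}\sum_Ur^U\nu_U ,
\]
where $U$ ranges over all sets of relays. The empty set contributes $1$ to the sum. The singletons contribute the rate of clean relay transmissions, which is at most $r_S(M+1/p)$. Bounding the other terms by (\ref{eq:overlap}), we get
\[
\limsup_{K\to\infty}p\tau\le(1+\sqrt p)\big(1+Mp+\sqrt p+2^MM^{M^2}\sqrt p\big).
\]
Choose $p_0$, depending only on $M$ and $\delta$, so that the right side is less than $1/(1-\delta)$ for $p\le p_0$. Then fix $K$ large enough that $p\tau<1/(1-\delta)$. If $\Lambda\le1-\delta$, the source rate satisfies $\lambda\le p\Lambda$, and hence $\lambda\tau<1$.

Return to the actual network, and reveal the route of a packet when it leaves $S$. Observe the backlog $b$ of $S$ each time the line becomes empty. This is a Markov chain, and $b=0$ is the empty state of the network.

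Couple one step of this chain with one regeneration cycle of the saturated line, by attaching a route and service times to every ring of the clock $\{S\}$. For $b\ge1$, both last at most the wait for the first ring plus the M/G/1 busy period that it starts. They coincide if this busy period contains fewer than $b$ arrivals.

Slots occur at a bounded rate, so dominated convergence applies as $b\to\infty$. Let $N$ be the number of packets in a saturated cycle. Such a cycle contains $\tau\,\mathbb EN$ slots on average, so the mean change of $b$ in one step tends to
\[
(\lambda\tau-1)\,\mathbb EN<0 .
\]
The mean number of slots in a step is bounded over all $b\ge0$, and $0$ can be reached from every $b$. By Foster's criterion the empty state has a finite mean return time. This proves Theorem~\ref{thm:gain}.

\emph{Discussion:} A packet on a lossy last hop stops later packets from reaching the relays downstream. The increasing transmission probabilities keep later packets away from the relays upstream. Together, these two effects make the relays take turns, without carrier sensing or control messages.

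\section{Numerical Results}\label{sec:num}

Consider the line network with $\pi_j=1/M$, and let $p\to0$. Theorem~\ref{thm:gain} gives $\Lambda_{\rm stab}\to1$. The bound (\ref{eq:linesat}) is attained in the limit by $q_{R_j}=1/M$ and $q_S=\sqrt p$, so $\Lambda_{\rm sat}\to(1-1/M)^{M-1}$. The table evaluates these limits. The gain is already a factor of two with two relays.

\begin{center}
\begin{tabular}{c|ccccc}
$M$ & 2 & 3 & 5 & 10 & $\infty$\\ \hline
$\Lambda_{\rm sat}$ & 0.500 & 0.444 & 0.410 & 0.387 & 0.368\\
$\Lambda_{\rm stab}/\Lambda_{\rm sat}$ & 2.00 & 2.25 & 2.44 & 2.58 & 2.72
\end{tabular}
\end{center}

The network of Theorem~\ref{thm:loss} is a worst-case construction and is far too large to simulate. We have not tried to optimize its exponents.

\section{Conclusions}\label{sec:concl}

For relay-assisted ALOHA with prescribed routes, FIFO queues and fixed transmission probabilities in $(0,1)$, we determined the extreme values of the ratio between stable and saturation throughput. No positive fraction of the saturation throughput is guaranteed, even after optimal tuning. On the other hand, head-of-line blocking can remove almost all collisions and yield a gain approaching $e$.

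The instability proof uses routes that revisit relays. Whether the loss can be unbounded with loop-free routes remains open. Both theorems also use unequal link qualities, and they do not settle the corresponding question for erasure-free links or for the opportunistic forwarding rule of~\cite{pappas}.

\end{document}
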